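# A short convergence proof for line-search SGD with Adaptive Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient; Importance sampling; Line-search; Strong convexity

## Abstract

Camellini, Crisci, De Magistris and Franchini proved that stochastic gradient descent with adaptive importance sampling and an Armijo line-search converges linearly to a neighborhood of the minimum of a strongly convex finite sum. Their proof rests on a variance reduction theorem for sampling distributions built from outdated gradient norms.

This paper gives a short, self-contained proof that needs no such theorem. The importance weight is treated as part of the step-size, so that it cancels exactly in expectation. What remains is bounded by an inequality between two real numbers. The argument yields the original estimate with a smaller error term, for a wider range of step-sizes, and without assuming that every index has been sampled recently.

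## 1. Introduction

We study the finite-sum problem

$$\min_{w\in\mathbb R^d} F(w):=\frac1n\sum_{i=1}^n f_i(w), \tag{1}$$

whose components $f_i$ are smooth but need not be convex. When $n$ is large, a standard method for (1) is Stochastic Gradient Descent (SGD) [1,2], which moves against the gradient of one random component at a time. It requires a sampling distribution and a step-size rule.

Non-uniform distributions are analyzed in [3,4]. The SGD-AIS method of Liu, Wang, Li and So [5] adapts the distribution during the run, using the last gradient norm observed for each component. The step-size can also be adapted, by an Armijo line-search [6] or a Polyak rule applied to the sampled function [7–10]. A line-search method with an adaptive distribution that tends to the uniform one is studied in [11].

Camellini, Crisci, De Magistris and Franchini [12] combine SGD-AIS with an Armijo line-search. Their main result, [12, Theorem 2], bounds the expected optimality gap when $F$ is strongly convex. To our knowledge, theirs is the only previous proof. It reduces the claim to an estimate of the variance of the importance-weighted gradient, which it takes from [5, Theorem 1]. That estimate carries the difficulty, because the distribution is built from gradients at past iterates, while the variance is measured at the current one.

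**First contribution.** We prove [12, Theorem 2] without estimating this variance. The proof never compares gradients at different iterates, and it uses only a lower bound on the sampling probabilities. Two observations make this possible:

- If the importance weight is attached to the step-size, the descent estimate is linear in the weight, which then cancels in expectation.
- The improvement factor that [12] draws from variance reduction already follows from the hypothesis that the gradient norms are bounded and spread out.

**Second contribution.** The same proof gives a stronger statement. The hypothesis on recently sampled indices is removed, the step-size threshold grows by a factor larger than $n$, and the error term decreases. The non-convex estimate [12, Theorem 3] follows with the same improvements.

The other ingredients are known. The backtracking bound is the usual one [7,10,12]. Completing the square in the Descent Lemma is standard (see, e.g., [13]). So is replacing a sample-dependent step-size by its extreme values [7,8], and both steps appear in [12, Eq. (17)]. The cancellation of weights is the basic identity of importance sampling, and mixing with the uniform distribution to keep the weights bounded appears in [3, Section 3].

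Section 2 recalls the algorithm, Section 3 contains the proofs, and Section 4 concludes.

## 2. SGD-AIS with line-search

This section describes [12, Algorithm 2]. The starting point $w_0$ is fixed, and all iteration indices below lie within the length of the run.

### 2.1. Adaptive Importance Sampling

The method stores numbers $\pi_1,\dots,\pi_n$, initially equal to $1$. At iteration $k$, it draws an index $i_k$ with probabilities

$$p_i^k=\alpha_k\frac{\pi_i}{\sum_{j=1}^n\pi_j}+\frac{1-\alpha_k}{n},$$

where $\alpha_k\in[\underline\alpha,\overline\alpha]\subset(0,1)$ is a prescribed sequence. If all the $\pi_j$ vanish, the first fraction is read as $1/n$. The method then sets $\pi_{i_k}=\|\nabla f_{i_k}(w_k)\|$ and

$$g_k=\frac{\nabla f_{i_k}(w_k)}{np^k_{i_k}},\qquad w_{k+1}=w_k-\eta_kg_k. \tag{2}$$

We only use that $p^k$ is determined by the earlier draws and satisfies

$$np_i^k\ge 1-\overline\alpha,\qquad i=1,\dots,n. \tag{3}$$

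### 2.2. Step-size selection

Fix $\eta_{\max}>0$ and $\beta,\gamma\in(0,1)$; this includes every parameter choice allowed in [12]. The step-size $\eta_k$ is the first value $\eta$ in the sequence $\eta_{\max},\beta\eta_{\max},\beta^2\eta_{\max},\dots$ for which

$$f_{i_k}(w_k-\eta g_k)\le f_{i_k}(w_k)-\gamma\eta\,\nabla f_{i_k}(w_k)^\top g_k. \tag{4}$$

In particular, $\eta_k$ depends on the sampled index.

## 3. Convergence results

We keep the numbering of the assumptions in [12]. Assumption 4 below is only part of the original one. The other part, together with Assumption 5, is needed only to state the original theorem and is recalled before Corollary 1.

**Assumption 1.** $F$ attains its minimum value $F^\star$.

**Assumption 2.** Each $\nabla f_i$ is $L_i$-Lipschitz, with $L_i>0$. We write $L_{\max}=\max_iL_i$ and let $L>0$ be a Lipschitz constant of $\nabla F$.

**Assumption 3.** All iterates lie in a fixed compact set $\Omega\subset\mathbb R^d$.

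**Assumption 4.** With $G=\max_{w\in\Omega}\max_i\|\nabla f_i(w)\|$, there is $\rho>0$ such that

$$\frac1{2n^2}\sum_{i,j=1}^n\big(\|\nabla f_i(w)\|-\|\nabla f_j(w)\|\big)^2\ge\rho G^2\qquad\text{for all }w\in\Omega.$$

We will use the Descent Lemma: if $\nabla\varphi$ is $\Lambda$-Lipschitz, then

$$\varphi(w+s)\le\varphi(w)+\nabla\varphi(w)^\top s+\frac\Lambda2\|s\|^2. \tag{5}$$

It follows by integrating $(\nabla\varphi(w+\theta s)-\nabla\varphi(w))^\top s\le\Lambda\theta\|s\|^2$ over $\theta\in[0,1]$.

The first lemma is the standard step-size bound, with the same constant as in [12].

**Lemma 1.** *Under Assumption 2, the line-search terminates and $\eta_{\min}\le\eta_k\le\eta_{\max}$, where*

$$\eta_{\min}=\min\left\{\eta_{\max},\ \frac{2\beta(1-\gamma)(1-\overline\alpha)}{L_{\max}}\right\}.$$

**Proof.** By (5) applied to $f_{i_k}$, condition (4) holds whenever $\eta/(np^k_{i_k})\le2(1-\gamma)/L_{\max}$. By (3), it therefore holds for all $0<\eta\le\tau:=2(1-\gamma)(1-\overline\alpha)/L_{\max}$, so the search terminates. Either $\eta_k=\eta_{\max}$, or $\eta_k/\beta$ was rejected and hence $\eta_k>\beta\tau$. □

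The second lemma does not involve the algorithm. It says that numbers in $[0,G]$ which are spread out cannot all be close to $G$, and is an elementary relative of the Bhatia–Davis inequality [14].

**Lemma 2.** *Under Assumption 4, for every $w\in\Omega$,*

$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla F(w)\|^2\le(1-\rho)G^2. \tag{6}$$

**Proof.** For $0\le b\le a\le G$,

$$\frac{a^2+b^2}{2}+\frac{(a-b)^2}{2}=a^2-b(a-b)\le G^2.$$

The left side is symmetric, so the bound holds for all $a,b\in[0,G]$. Put $a_i=\|\nabla f_i(w)\|$ and average over the $n^2$ pairs $(a_i,a_j)$. By Assumption 4, this gives $\frac1n\sum_ia_i^2+\rho G^2\le G^2$. The left side of (6) equals $\frac1n\sum_ia_i^2-\|\nabla F(w)\|^2$, and the claim follows. □

**Notation 1.** $\mathbb E_k$ denotes expectation conditional on $i_0,\dots,i_{k-1}$, and $\mathbb E$ denotes total expectation. All these expectations are finite sums.

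**Definition 1.** For $\sigma>0$, the function $F$ is $\sigma$-strongly convex if

$$F(w+s)\ge F(w)+\nabla F(w)^\top s+\frac\sigma2\|s\|^2\qquad\text{for all }w,s\in\mathbb R^d.$$

Comparing this inequality with (5) gives $\sigma\le L$. Minimizing both sides over $s$ gives

$$\|\nabla F(w)\|^2\ge2\sigma\big(F(w)-F^\star\big). \tag{7}$$

We can now prove the main result.

**Theorem 1.** *Let Assumptions 1–4 hold, let $F$ be $\sigma$-strongly convex, and let $\{w_k\}$ be generated as in Section 2 with*

$$\eta_{\max}\le\frac{1-\overline\alpha}{L}. \tag{8}$$

*Then $q:=1-\sigma\eta_{\min}$ lies in $(0,1)$ and, for all integers $k\ge N\ge0$,*

$$\mathbb E[F(w_k)-F^\star]\le q^{k-N}\big(\mathbb E[F(w_N)]-F^\star\big)+\frac{\eta_{\max}}2(1-\rho)G^2\,\frac{1-q^{k-N}}{\sigma\eta_{\min}}. \tag{9}$$

**Proof.** Fix the draws before iteration $k$, and write $h=\nabla F(w_k)$ and $v_i=\nabla f_i(w_k)$. Let $\eta_{k,i}$ be the step-size returned if index $i$ is drawn. In that case the next iterate is $w_k-t_iv_i$, where

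$$t_i=\frac{\eta_{k,i}}{np_i^k}\le\frac1L$$

by (3) and (8). Hence (5) gives

$$F(w_k-t_iv_i)-F(w_k)\le-t_i\,h^\top v_i+\frac{t_i}2\|v_i\|^2=\frac{t_i}2\big(\|v_i-h\|^2-\|h\|^2\big). \tag{10}$$

Multiply by $p_i^k$ and sum over $i$. Since $p_i^kt_i=\eta_{k,i}/n$, the probabilities cancel, and Lemmas 1 and 2 yield

$$\begin{aligned}\mathbb E_k[F(w_{k+1})]-F(w_k)&\le\frac1{2n}\sum_{i=1}^n\eta_{k,i}\big(\|v_i-h\|^2-\|h\|^2\big)\\&\le\frac{\eta_{\max}}2(1-\rho)G^2-\frac{\eta_{\min}}2\|\nabla F(w_k)\|^2.\end{aligned} \tag{11}$$

Using (7) and taking total expectations, we obtain

$$\mathbb E[F(w_{k+1})-F^\star]\le q\,\mathbb E[F(w_k)-F^\star]+\frac{\eta_{\max}}2(1-\rho)G^2.$$

Finally, $0<\sigma\eta_{\min}\le L\eta_{\max}<1$, so $q\in(0,1)$. Iterating from index $N$ gives (9). □

It remains to check that Theorem 1 contains the original statement. In addition to our assumptions, [12] requires:

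- a constant $\delta>0$ with $\frac1n\sum_i\|\nabla f_i(w)\|\ge\delta G$ on $\Omega$ (the rest of its Assumption 4);
- an integer $N\ge n$ such that every index is drawn in any $N$ consecutive iterations (its Assumption 5).

Its constants are

$$\overline\eta=\frac{(1-\overline\alpha)^3\underline\alpha\delta\rho}{(1-\overline\alpha)^2\underline\alpha NL\rho+\overline\alpha NL},\qquad\nu(\eta)=\underline\alpha\rho-\frac{\overline\alpha L\eta N}{(1-\overline\alpha)^2\big((1-\overline\alpha)\delta-L\eta N\big)}.$$

In [12], $\nu$ is evaluated at the step-size $\eta_k$. The following statement covers every value that this step-size can take.

**Corollary 1** ([12, Theorem 2]). *Under the assumptions of [12], let $F$ be $\sigma$-strongly convex and let $\eta_{\max}<\min\{\overline\eta,1/L\}$. Then $q=1-\sigma\eta_{\min}\in(0,1)$ and, for all $k\ge N$ and $\eta\in(0,\eta_{\max}]$,*

$$\mathbb E[F(w_k)-F^\star]\le q^{k-N}\big(\mathbb E[F(w_N)]-F^\star\big)+M\,\frac{1-q^{k-N}}{\sigma\eta_{\min}},\qquad M=\frac{\eta_{\max}}2\big(1-\nu(\eta)\big)G^2.$$

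**Proof.** As before, $0<\sigma\eta_{\min}\le L\eta_{\max}<1$. If $G=0$, every iterate is optimal by (7), and both sides vanish. If $G>0$, then $\delta\le1$. Dropping the second term in the denominator of $\overline\eta$ gives

$$L\eta_{\max}<L\overline\eta<\frac{(1-\overline\alpha)\delta}{N}\le1-\overline\alpha. \tag{12}$$

Thus (8) holds. By (12), the fraction subtracted in $\nu(\eta)$ is positive, so $\nu(\eta)<\underline\alpha\rho<\rho$. The claim now follows from (9). □

Some comments on the proof and its hypotheses are in order.

- *Source of the simplification.* In [12], the square is completed with the direction $g_k$ and the step $\eta_k$. This produces $\mathbb E_k\|g_k-\nabla F(w_k)\|^2$, which depends on the stored norms $\pi_i$ and is bounded through [5, Theorem 1]. In (10), the same displacement is written with the direction $v_i$ and the step $t_i$. Only the unweighted average (6) then appears.

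- *Step-size range and optimality gap.* By (12), when $G>0$ the threshold (8) exceeds $\overline\eta$ by a factor larger than $N/\delta\ge n$. The limiting bound in (9) is $\eta_{\max}(1-\rho)G^2/(2\sigma\eta_{\min})$, which is smaller than the original one because $\rho>\nu$.

- *Assumption 5.* For $n\ge2$ this assumption cannot hold almost surely, since the first $N$ draws all equal $1$ with probability at least $((1-\overline\alpha)/n)^N$. In [5,12] it is justified as a high-probability event. Theorem 1 bounds the total expectation without excluding any sample path.

- *The remaining assumptions can be met.* Take $f_i(w)=\frac12(w-i)^2$ for $i=1,2,3$, so that $L=\sigma=1$, and let $w_0\in\Omega=[1,3]$. Under (8) we have $t_i\le1$, so the iterates stay in $\Omega$. The three numbers $|w-i|$ are never all equal, so Assumption 4 holds by compactness.

- *Role of the distribution.* Theorem 1 holds for any history-dependent sampling rule satisfying (3), including uniform sampling. The factor $1-\nu$ in Corollary 1 therefore does not by itself show an advantage of importance sampling. The variance comparison in [5] is a separate statement, which we neither use nor reprove.

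Inequality (11) was obtained without convexity, so it also covers the non-convex case.

**Theorem 2.** *Let Assumptions 1–4 and (8) hold. For all integers $K\ge1$ and $0\le N\le K$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(w_k)\|^2\le\frac{(K-N)\eta_{\max}}{K\eta_{\min}}(1-\rho)G^2+\frac1K\left(\frac{2\big(\mathbb E[F(w_N)]-F^\star\big)}{\eta_{\min}}+NG^2\right).$$

**Proof.** Take total expectations in (11), sum over $k=N,\dots,K-1$, and use $F(w_K)\ge F^\star$. This gives

$$\eta_{\min}\sum_{k=N}^{K-1}\mathbb E\|\nabla F(w_k)\|^2\le2\big(\mathbb E[F(w_N)]-F^\star\big)+(K-N)\eta_{\max}(1-\rho)G^2.$$

Divide by $K\eta_{\min}$ and use $\|\nabla F(w_k)\|\le G$ for the $N$ indices $k<N$. □

Under the hypotheses of [12] with $G>0$, condition (8) holds and $\nu<\rho$, as shown in Corollary 1. Replacing $\rho$ by $\nu$ in Theorem 2 then gives [12, Theorem 3]. For $G=0$ that result is immediate, since its left side is zero.

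## 4. Conclusions

The convergence bounds for SGD-AIS with line-search follow from one descent inequality, once the importance weight is placed in the step-size. No analysis of the adaptive distribution is needed, and the resulting bounds have weaker hypotheses and a smaller error term. Like the theorems of [12], they concern one sampled index per iteration. The mini-batch variants are not treated here.
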